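# VaMA: Value-aware Mirror Ascent and a Characterization of Learnable Model Classes in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic model-based methods for offline reinforcement learning (RL) can compete with every policy that the data cover. Their general guarantees assume a confidence set that locates the transition model in total variation. We determine which model classes actually permit learning under partial coverage.

For any class with one action of known effect, learning is possible at every horizon if and only if it is possible at horizon two. This holds exactly when one-step expectations admit lower bounds that are tight on covered distributions. If each transition carries bounded information, it is also equivalent to finiteness of the *backup dimension*: the fat-shattering dimension of $\{PV:P\in\mathcal P\}$ for one function $V$ at a time.

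We give a mirror ascent algorithm, VaMA, whose sample complexity is polynomial in the backup dimension and the horizon for every model class, with an unrestricted policy class. For dimension $d$ and $\kappa\ge1$ nats per transition, with the other parameters fixed, the worst-case sample complexity is of order $d\min\{d,\kappa\}$. Under full coverage, order $d$ suffices. The main tool is a new entropy bound: composing one-step classes at most squares their dimension, up to factors polynomial in the number of steps and the inverse accuracy.

## 1 Introduction

Offline RL seeks a good policy from logged transitions, in applications where further experiments are costly or unsafe. Early theory required *full coverage*, meaning that the data cover all policies (Munos and Szepesvári, 2008; Chen and Jiang, 2019). Pessimism weakens this to *partial coverage*, where only the comparator policy must be covered. It has been developed for value functions (Jin et al., 2021; Xie et al., 2021) and for transition models (Uehara and Sun, 2022).

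Among model-based methods, MoMA (Hong et al., 2024) alternates pessimistic evaluation with mirror ascent over an unrestricted policy class. Its guarantee rests on its Assumption 1(d): the data yield a confidence set all of whose members are close to the true model in total variation. The general theorem of Uehara and Sun (2022) uses the same kind of set. This requirement can cost exponentially many samples for simple systems (Section 3.3), which raises a basic question. *What must a model class satisfy for learning under partial coverage to be possible?* Nguyen-Tang and Arora (2024) ask the corresponding question for value function classes.

In this study, we answer the question for model classes.

1. **A characterization (Theorem 1).** Learnability at all horizons is equivalent to a one-step inference property. For classes with bounded information per transition, including those with bounded densities, it is equivalent to finite backup dimension. Being able to estimate the model in total variation is neither necessary nor sufficient.
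2. **A polynomial guarantee (Theorem 3).** VaMA learns every class of finite backup dimension. It needs no likelihood, no given Bellman-complete value class and no restriction on policies.
3. **A quadratic cost of partial coverage (Theorem 4).** The dependence on the dimension in our bound is optimal. It can be quadratic, whereas full coverage needs only a linear dependence.

The difficulty is that pessimism evaluates a policy under all plausible models, and each model produces its own value functions. The backup dimension controls the models only against a *common* function. Theorem 2 bridges the two. Where models send their mass to common states, few bits describe the relevant values. Where they send it to different states, their value functions can be pasted into one function, to which the backup dimension applies.

Section 2 fixes the setting, Section 3 presents VaMA, and Section 4 states the results. Section 5 concludes. Comparisons with earlier work and all proofs are in the Appendix.

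## 2 Preliminaries

**Markov decision processes and offline RL:** Let $\mathcal A$ be a finite action space, $\mathcal S$ a countable state space, and $\mathcal X=\mathcal S\times\mathcal A$. No bound depends on $|\mathcal S|$. A model class $\mathcal P$ is any set of transition kernels from $\mathcal X$ to $\mathcal S$. We write $PV(x)=\sum_yP(y\mid x)V(y)$, $\nu(f)=\sum_x\nu(x)f(x)$ and $\|f\|_\nu=\nu(|f|)$.

A *task* of horizon $H\ge2$ consists of a known initial distribution $\mu_0$ and known rewards $r_1,\dots,r_H\ge0$ with $\sum_h\sup r_h\le1$. For a policy $\pi=(\pi_h)$, set $V^\pi_{P,H+1}=0$ and

$$Q^\pi_{P,h}=r_h+PV^\pi_{P,h+1},\qquad V^\pi_{P,h}(s)=\sum_a\pi_h(a\mid s)Q^\pi_{P,h}(s,a).$$

The value of $\pi$ is $J_P(\pi)=\mu_0(V^\pi_{P,1})$, and $d^\pi_{P,h}$ is the law of $(s_h,a_h)$. The data are $n$ independent pairs $(x_i,y_i)$ with $x_i\sim\rho$ and $y_i\sim P^*(\cdot\mid x_i)$. Both $\rho$ and $P^*\in\mathcal P$ are unknown.

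**Partial coverage:** Let $C_\pi=\max_{h<H}\sup_xd^\pi_{P^*,h}(x)/\rho(x)$. Define $n(H,C,\varepsilon)$ as the least $n$ such that every task of horizon $H$ admits a randomized learner with

$$\mathbb E\big[J_{P^*}(\pi^\dagger)-J_{P^*}(\widehat\pi)\big]\le\varepsilon\quad\text{for all }P^*\in\mathcal P,\ \rho,\ \pi^\dagger\text{ with }C_{\pi^\dagger}\le C.$$

The class is *learnable under partial coverage at horizon $H$* if this number is finite for all $C$ and $\varepsilon$. We define $n_{\rm full}$ in the same way, using only instances where $C_\pi\le C$ for every $\pi$.

Discounted problems are covered by truncation. Take $r_h=(1-\gamma)\gamma^{h-1}r$ and the least $H$ with $\gamma^H\le\varepsilon$. A discounted concentrability coefficient $C$ then gives $C_\pi\le C/((1-\gamma)\varepsilon)$.

**Complexity of a model class:** A function class $\mathcal F$ *$\varepsilon$-shatters* $x_1,\dots,x_m$ if there are thresholds $t_i$ with the following property. For every $\sigma\in\{\pm1\}^m$, some $f\in\mathcal F$ has $\sigma_i(f(x_i)-t_i)\ge\varepsilon$ for all $i$. The supremum of such $m$ is $\mathrm{fat}_\varepsilon(\mathcal F)$. We write $\mathrm{Ent}(\mathcal F,\varepsilon)$ for the logarithm of the $\varepsilon$-covering number in $\|\cdot\|_\nu$, maximized over distributions $\nu$.

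**Definition 1 (Backup dimension).** With $\mathcal PV=\{PV:P\in\mathcal P\}$, let
$$\dim(\varepsilon)=\sup_{V:\mathcal S\to[0,1]}\mathrm{fat}_\varepsilon(\mathcal PV).$$

**Definition 2 (Information radius).** The class has information radius at most $\kappa$ if some kernel $\lambda_0$ satisfies $\mathrm{KL}(P(\cdot\mid x)\,\|\,\lambda_0(\cdot\mid x))\le\kappa$ for all $P\in\mathcal P$ and $x$. We allow $\kappa=\infty$.

For example, densities bounded by $B$ with respect to a probability measure give $\kappa\le\log B$.

**Definition 3 (Certifiability).** The class is *certifiable* if for all $C\ge1$ and $\eta>0$ there is $N$ with the following property. For each $V:\mathcal S\to[0,1]$ there is a randomized statistic $L\in[0,1]$, computed from $N$ transitions drawn from $(\rho,P)$ and $N$ unlabeled draws from a distribution $\nu$ on $\mathcal X$, such that for all $P\in\mathcal P$, $\rho$ and $\nu$,

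$$\mathbb EL\le\nu(PV)+\eta,\qquad\text{and}\qquad \mathbb EL\ge\nu(PV)-\eta\ \text{ whenever }\nu\le C\rho.$$

Throughout, $c,c_0,c_1$ and the constants hidden in $\lesssim$ are absolute.

## 3 Value-aware mirror ascent for offline RL

VaMA keeps the two-step structure of MoMA. It changes the confidence set, which is rebuilt for the current policy from a fresh batch of data.

> **Algorithm 1: VaMA**
>
> **Input:** accuracy $\alpha$, step size $\zeta$, and $T$ disjoint batches of $m$ transitions.
>
> **Initialization:** $\pi_1$ is uniform.
>
> **For** $t=1,\dots,T$:
>
> - *Conservative policy evaluation.* Form the set $\mathcal P_t$ in (2) from batch $t$. Choose $P_t\in\mathcal P_t$ with $J_{P_t}(\pi_t)\le\inf_{P\in\mathcal P_t}J_P(\pi_t)+\alpha$. If $\mathcal P_t$ is empty, choose any model.
> - *Policy improvement.* Compute $\pi_{t+1}$ by (3).
>
> **Output:** $\widehat\pi$ drawn uniformly from $\pi_1,\dots,\pi_T$.

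### 3.1 Policy evaluation: a value-aware confidence set

For a policy $\pi$, set $\mathcal V^\pi_{H+1}=\{0\}$ and

$$\mathcal G^\pi_h=\{PV:P\in\mathcal P,\ V\in\mathcal V^\pi_{h+1}\},\qquad \mathcal V^\pi_h=\Big\{s\mapsto\sum_a\pi_h(a\mid s)(r_h+g)(s,a):g\in\mathcal G^\pi_h\Big\}.$$

These classes allow a different model at each step, and their members take values in $[0,1]$.

Let $(x_i,y_i)_{i\le m}$ be batch $t$. Let $\mathcal N$ be a smallest $\alpha$-cover of $\mathcal G_h^{\pi_t}$ in the empirical $L_1$ norm, chosen from $x_1,\dots,x_m$ alone. Following the minimum distance method of Yatracos (1985), define

$$\mathcal E_{t,h}(P,V)=\max_{g,g'\in\mathcal N}\frac1m\sum_{i=1}^m\mathrm{sign}\big(g(x_i)-g'(x_i)\big)\big(PV(x_i)-V(y_i)\big),\tag{1}$$

$$\mathcal P_t=\big\{P\in\mathcal P:\ \mathcal E_{t,h}(P,V^{\pi_t}_{P,h+1})\le3\alpha\ \text{ for all }h<H\big\}.\tag{2}$$

A model is retained if it predicts its own value functions on the data. It may be far from $P^*$ in total variation.

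### 3.2 Policy improvement: mirror ascent

We use the entropic update

$$\pi_{t+1,h}(a\mid s)\propto\pi_{t,h}(a\mid s)\exp\big(\zeta Q^{\pi_t}_{P_t,h}(s,a)\big).\tag{3}$$

Since $\pi_t$ is independent of batch $t$, no uniform convergence over policies is needed.

### 3.3 An example

Let $s'=f(s,a,\xi)$, where $f$ belongs to a finite family $\mathfrak F$. The unobserved input $\xi\in\{0,1\}^p$ is drawn afresh at each step from an arbitrary unknown law $q$.

If $f(s,a,\cdot)$ is injective, a confidence set of small total variation diameter yields an estimate of $q$ in total variation. That takes $\Omega(2^p)$ samples.

On the other hand, $\mathcal PV$ lies in the convex hull of $2^p|\mathfrak F|$ functions. Its Rademacher average on $m$ points is therefore at most $\sqrt{2\log(2^p|\mathfrak F|)/m}$, while on an $\varepsilon$-shattered set it is at least $\varepsilon$. Hence $\dim(\varepsilon)\lesssim(p+\log|\mathfrak F|)/\varepsilon^2$, and the sample complexity of VaMA is polynomial in $p$.

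Familiar classes also have small backup dimension. It is at most $\log_2|\mathcal P|$ for a finite class and at most $p$ for linear combinations of $p$ kernels. It is $O(p+\log|\Phi|)$ for models of rank $p$ whose features lie in a finite family $\Phi$.

## 4 Theoretical analysis

The necessity statements require that transitions can affect decisions. If all actions had the same effect, there would be nothing to learn, however complex the class. The following condition excludes this. Our upper bounds do not use it.

**Assumption 1 (Reference action).** There is an action $a_0$ such that, for every $s$, the law $P(\cdot\mid s,a_0)$ is the same for all $P\in\mathcal P$.

An action that stops the process is an example.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(a) $\mathcal P$ is learnable under partial coverage at every horizon.*

*(b) $\mathcal P$ is learnable under partial coverage at horizon two.*

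*(c) $\mathcal P$ is certifiable.*

*If $\kappa<\infty$, they are also equivalent to each of the following.*

*(d) $\dim(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*(e) $\mathcal P$ is learnable under full coverage at every horizon.*

The implication from (d) to (a) holds for every class. Appendix A.2 shows that neither (d) nor (e) is equivalent to (a) when $\kappa=\infty$.

For the quantitative results, let $\ell(\eta)=\log(2/\eta)+\sup_V\mathrm{Ent}(\mathcal PV,\eta)$. By Lemma 3, $\ell(\eta)\lesssim(1+\dim(c_0\eta))\log(2/\eta)$.

**Theorem 2.** *Let $\alpha\in(0,1)$ and $\eta=1/\lceil28H/\alpha\rceil$. For every model class, task, policy $\pi$ and step $h$, both $\mathrm{Ent}(\mathcal G^\pi_h,\alpha)$ and $\mathrm{Ent}(\mathcal V^\pi_h,\alpha)$ are at most*

$$D(\alpha):=\frac{cH^2}{\eta^3}\,\ell(\eta)\min\{\ell(\eta),\kappa+1\}.$$

The exponent of $\ell$ is at most two, whatever the horizon. This yields the guarantee for VaMA.

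**Theorem 3.** *Run Algorithm 1 with $\zeta=\sqrt{8\log|\mathcal A|/T}$ and $m\ge c\,(D(\alpha)+\log(TH/\delta))/\alpha^2$. With probability at least $1-\delta$, simultaneously for all $\pi^\dagger$,*

$$J_{P^*}(\pi^\dagger)-\frac1T\sum_{t=1}^TJ_{P^*}(\pi_t)\le\underbrace{16HC_{\pi^\dagger}\alpha}_{\text{statistical error}}+\underbrace{H\sqrt{\frac{\log|\mathcal A|}{2T}}}_{\text{optimization error}}.$$

*Consequently, with $d=1+\dim(c_1\varepsilon/(CH^2))$,*

$$n(H,C,\varepsilon)=\widetilde O\Big(d\min\{d,\kappa+1\}\cdot\frac{H^{12}C^5\log|\mathcal A|}{\varepsilon^7}\Big).$$

Here $\widetilde O$ hides logarithms of $H$, $C$, $1/\varepsilon$ and $\log|\mathcal A|$. Under full coverage the second factor of $d$ is absent.

**Proposition 1.** *With the same $d$, every class satisfies $n_{\rm full}(H,C,\varepsilon)=\widetilde O(dH^3C^2/\varepsilon^2)$.*

The next result shows that both factors are needed under partial coverage.

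**Theorem 4.** *(a) Under Assumption 1, if $0<\kappa<\infty$, both $n(2,2,\varepsilon/12)$ and $n_{\rm full}(2,|\mathcal A|,\varepsilon/12)$ are at least $\dim(\varepsilon)/(8|\mathcal A|\kappa)$.*

*(b) For all integers $1\le k\le d$, there is a class with two actions, $\kappa\le k\log2$, and $\dim(\varepsilon)\le2d+2\log_2(1/\varepsilon)$ for all $\varepsilon\le1/2$, such that $n(3,2,1/8)>dk/6$.*

Thus at $H=3$, $C=2$, $|\mathcal A|=2$ and $\varepsilon=1/8$, the worst-case sample complexity is $\Theta(d\min\{d,\kappa\})$ for large $d$ and $\kappa\ge1$. We do not claim that the exponents of $H$, $C$ and $1/\varepsilon$ are optimal.

## 5 Conclusion

Learning under partial coverage is governed by one-step expectations of single functions. Certifiability characterizes the learnable classes. The backup dimension gives polynomial sample complexity whenever it is finite, and it is also necessary when the information radius is finite.

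Three questions remain open. First, our proof that certifiability implies learnability gives no polynomial bound when the backup dimension is infinite. Second, we do not know whether a backup dimension bounded uniformly over scales permits the rate $n^{-1/2}$. Third, our results are statistical: like MoMA, VaMA requires a constrained minimization over models, and it also requires empirical covers.

## References

- Ayoub, A., Jia, Z., Szepesvári, C., Wang, M., and Yang, L. (2020). Model-based reinforcement learning with value-targeted regression. *ICML*.
- Bartlett, P., Long, P., and Williamson, R. (1996). Fat-shattering and the learnability of real-valued functions. *J. Comput. Syst. Sci.*
- Cai, Q., Yang, Z., Jin, C., and Wang, Z. (2020). Provably efficient exploration in policy optimization. *ICML*.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
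- Chen, J. and Jiang, N. (2019). Information-theoretic considerations in batch reinforcement learning. *ICML*.
- Daniely, A. and Shalev-Shwartz, S. (2014). Optimal learners for multiclass problems. *COLT*.
- Farahmand, A. (2018). Iterative value-aware model learning. *NeurIPS*.
- Fatollah Pour, A. and Ashtiani, H. (2022). Benefits of additive noise in composing classes with bounded capacity. *NeurIPS*.
- Goldwasser, S., Kalai, A., Kalai, Y., and Montasser, O. (2020). Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*.
- Hong, M., Zhang, Z., Wu, Y., and Xu, Y. (2024). MoMA: Model-based mirror ascent for offline reinforcement learning. arXiv:2401.11380.
- Jin, Y., Yang, Z., and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.
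- Klivans, A., Stavropoulos, K., and Vasilyan, A. (2024). Testable learning with distribution shift. *COLT*.
- Li, X., Zhang, Y., and Jiang, N. (2026). Beyond state-wise mirror descent: Offline policy optimization with parametric policies. arXiv:2602.23811.
- Liu, H., Snyder, B., and Wei, C.-Y. (2026). On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.
- Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. *Invent. Math.*
- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
- Munos, R. and Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *JMLR*.
- Nguyen-Tang, T. and Arora, R. (2024). On the statistical complexity of offline decision-making. *ICML*; arXiv:2501.06339.
- Qiao, Z., Lyu, J., Lyu, B., Shu, Y., Gao, S., and Qiu, S. (2026). Model-based offline RL via robust value-aware model learning with implicitly differentiable adaptive weighting. arXiv:2603.08118.
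- Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*
- Uehara, M. and Sun, W. (2022). Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*.
- Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P., and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*

# Appendix

## A Further discussions

### A.1 Comparisons with existing works

The closest results are those of Uehara and Sun (2022) and Hong et al. (2024). On finite classes their dependence on $H$, $C$ and $\varepsilon$ is better than ours. They give sufficient conditions, and their general bounds are exponential in $p$ for the example of Section 3.3.

On the model-free side, Xie et al. (2021) assume a small value class closed under Bellman operators, and Li et al. (2026) assume a pessimistic critic. Theorem 2 derives small closed classes from a one-step condition. Liu et al. (2026) show that $Q^*$-realizability and completeness do not suffice under partial coverage, and they give sufficient conditions of decision-estimation type.

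Fitting models through value functions goes back to value-aware model learning (Farahmand, 2018) and value-targeted regression (Ayoub et al., 2020). Qiao et al. (2026) use the idea offline. Definition 1 differs from complexity measures that range over models and value functions jointly, because its supremum over $V$ is outside the dimension.

Several ingredients come from learning theory. Bartlett et al. (1996) showed that fat-shattering is necessary for regression once noise limits the information in a label. Bounding a packing number through a prediction problem is an idea of Haussler (1995). Compositions of low-capacity classes can have unbounded capacity, which Fatollah Pour and Ashtiani (2022) prevent by adding noise. Certifiability is related to learning with unlabeled test data (Goldwasser et al., 2020; Klivans et al., 2024). To our knowledge, the pasting argument, the reduction to horizon two and the quadratic separation are new.

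### A.2 Classes with infinite information radius

In both examples, models are indexed by finitely supported $\sigma\in\{0,1\}^{\mathbb N}$. The states $i\in\mathbb N$ are called contexts, and all other states are absorbing. From a context, the reference action leads to a fixed state.

*Finite dimension is not necessary.* Let the other action lead from $i$ to the state $(i,\sigma)$. The function $V(i,\sigma)=\sigma_i$ gives $\dim(1/2)=\infty$. Yet one such transition reveals the model. For an unlabeled draw $x$, take $L=PV(x)$ if the data determine this number, and $L=0$ otherwise. If the revealing pairs have $\rho$-mass $p$ and $\nu\le C\rho$, the bias is at most $Cp(1-p)^N\le C/N$. So the class is certifiable.

*A consistent model estimate is not sufficient.* We adapt the first Cantor class of Daniely and Shalev-Shwartz (2014). From context $i$, an action $a\in\{0,1\}$ leads to a good state if $a=\sigma_i$, and otherwise to a state named $\sigma$. Output the true model if a name is observed, and otherwise predict the good state. For every $\rho$, the expected total variation error is at most $\max_pp(1-p)^n\le1/n$. Planning in this estimate therefore succeeds under full coverage.

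Now start uniformly on $m$ contexts, reward only the good state, and collect data with the optimal policy. Each transition carries at most one bit about $\sigma$. Lemma 6 gives $n(2,1,1/4)>m/6$ for every $m$.

## B Technical proofs

### B.1 Proof of Theorem 2

Assume $\ell=\ell(\eta)<\infty$. Let $N$ be the largest $\eta$-covering number of $\mathcal PV$ over all $V$ and all distributions. Set

$$M=N/\eta,\qquad k=\lceil\ell/\eta^2\rceil,\qquad\beta=M^2/\eta,\qquad b=k\beta.$$

Then $M\ge2$ is an integer, $\log M\le\ell$, and $\log b\lesssim\ell$. A draw from a sub-probability measure returns a dummy point $\partial$ with the missing mass. All functions and kernels vanish at $\partial$.

The following lemma carries a value estimate back by one step. Only the error on a truncated part of the transition matters.

**Lemma 1.** *Let $\theta$ be a random element of a finite set. Suppose it determines a model $P_\theta\in\mathcal P$, a function $v_\theta:\mathcal S\to[0,1]$ and a sub-probability measure $\nu_\theta$ on $\mathcal X$. Put $g_\theta=P_\theta v_\theta$. Fix $\widehat v:\mathcal S\to[0,1]$ and a nonnegative kernel $\Lambda$.*

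*Observe $k-1$ independent draws from $\nu_\theta$, each labeled by $g_\theta$ rounded to the nearest multiple of $\eta$. From these one can compute $\widehat g:\mathcal X\to[0,1]$ and a sub-probability kernel $\lambda$ such that*

$$\mathbb E\,\nu_\theta(|\widehat g-g_\theta|)\le\mathbb E\,\nu_\theta(K|\widehat v-v_\theta|)+\mathbb E\,\nu_\theta\big((K^+-K)\mathbf 1\big)+6\eta,$$

*where $K=\min\{P_\theta,\Lambda\}$ and $K^+=\min\{P_\theta,\Lambda+b\lambda\}$ entrywise.*

*Proof.* Add one more draw to obtain $\mathbf x=(x_1,\dots,x_k)$, and write $\|f\|_{\mathbf x}=k^{-1}\sum_i|f(x_i)|$. Define

$$\mu_\theta=\frac1k\sum_iP_\theta(\cdot\mid x_i),\qquad\lambda_{\mathbf x}=\mathbb E[\mu_\theta\mid\mathbf x],\qquad B_\theta=\{y:\mu_\theta(y)>\beta\lambda_{\mathbf x}(y)\}.$$

The conditioning is on the unlabeled points, so these objects depend on $\mathbf x$ only as a multiset. Note that $\lambda_{\mathbf x}(B_\theta)\le1/\beta$. Set $\lambda(\cdot\mid x)=\lambda_{(x_1,\dots,x_{k-1},x)}$. Objects attached to tuples of probability zero are set to zero.

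Let $w_\theta$ equal $v_\theta$ on $B_\theta$ and $\widehat v$ elsewhere, and let $u_\theta=P_\theta w_\theta$.

*Step 1: $u_\theta$ approximates $g_\theta$.* For $y\notin B_\theta$ we have $P_\theta(y\mid x_k)\le k\mu_\theta(y)\le b\lambda_{\mathbf x}(y)$. Hence $P_\theta(y\mid x_k)=K^+(y\mid x_k)$ for such $y$, and

$$|u_\theta-g_\theta|(x_k)\le K^+|\widehat v-v_\theta|(x_k).$$

Since the points are exchangeable given $\theta$,

$$\mathbb E\|u_\theta-g_\theta\|_{\mathbf x}\le\mathbb E\,\nu_\theta(K|\widehat v-v_\theta|)+\mathbb E\,\nu_\theta\big((K^+-K)\mathbf 1\big).\tag{4}$$

*Step 2: pasting gives a short list for $u_\theta$.* Fix $\mathbf x$ and draw $\theta_1,\dots,\theta_M$ independently from the law of $\theta$ given $\mathbf x$. Abbreviate the subscript $\theta_j$ to $j$. Define a single function $V$ by $V(y)=v_j(y)$ for the least $j$ with $y\in B_j$, and $V(y)=\widehat v(y)$ if there is none.

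This function agrees with $w_j$ outside $\bigcup_{l\ne j}B_l$. Therefore

$$Z:=\sum_j\|P_jV-u_j\|_{\mathbf x}\le\sum_j\sum_{l\neq j}\mu_j(B_l).$$

By independence, $\mathbb E\mu_j(B_l)=\mathbb E\lambda_{\mathbf x}(B_l)\le1/\beta$. So $\mathbb EZ\le M^2/\beta=\eta$.

Partition $\mathcal PV$ into at most $N$ cells of $\|\cdot\|_{\mathbf x}$-diameter at most $2\eta$. At most $N$ indices $j$ have $P_jV$ alone in its cell. Every other $j$ has some $l\neq j$ with $\|u_j-u_l\|_{\mathbf x}\le2\eta+Z$. Thus

$$\mathbb E\,\frac1M\sum_j\min_{l\ne j}\|u_j-u_l\|_{\mathbf x}\le\frac NM+3\eta=4\eta.$$

By symmetry, the term $j=M$ has expectation at most $4\eta$. Fixing suitable $\theta_1,\dots,\theta_{M-1}$ gives a list $\mathcal L_{\mathbf x}$ of fewer than $M$ functions, depending only on the multiset $\mathbf x$, with

$$\mathbb E\min_{u\in\mathcal L_{\mathbf x}}\|u-u_\theta\|_{\mathbf x}\le4\eta.\tag{5}$$

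*Step 3: prediction.* Predict the labels of $x_1,\dots,x_k$ in order, by exponential weights over $\mathcal L_{\mathbf x}$ with absolute loss. Let $F_i$ be the weighted average of the list used in round $i$. By Lemma 4, the average regret is at most $\eta$. Passing between $g_\theta$ and its rounded labels costs $\eta/2$ twice. Hence

$$\frac1k\sum_i\mathbb E|F_i-g_\theta|(x_i)\le\mathbb E\min_{u\in\mathcal L_{\mathbf x}}\|u-g_\theta\|_{\mathbf x}+2\eta.\tag{6}$$

The function $F_i$ depends only on the multiset and the first $i-1$ labeled points. Swapping $x_i$ and $x_k$ leaves it unchanged, so $\mathbb E|F_i-g_\theta|(x_i)=\mathbb E|F_i-g_\theta|(x_k)$. Fix the $i$ that minimizes this expectation. Let $\widehat g(x)$ be $F_i(x)$ computed from the tuple $(x_1,\dots,x_{k-1},x)$. Combining (4), (5) and (6) proves the lemma. ∎

*Proof of Theorem 2.* It suffices to treat $\mathcal G_1^\pi$. Later steps correspond to shorter horizons, and a cover of $\mathcal G^\pi_h$ under $\nu(s)\pi_h(a\mid s)$ induces a cover of $\mathcal V_h^\pi$ under $\nu$.

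A sequence of models $\theta=(P_{\theta,1},\dots,P_{\theta,H})$ determines functions $v_{\theta,h}\in\mathcal V^\pi_h$ and $g_{\theta,h}=P_{\theta,h}v_{\theta,h+1}$. Fix a distribution $\nu$ on $\mathcal X$. Let $\Theta$ be a finite set of sequences whose functions $g_{\theta,1}$ are pairwise more than $\alpha$ apart in $\|\cdot\|_\nu$. Draw $\theta$ uniformly from $\Theta$. We will reveal little information about $\theta$ and still identify it.

*The experiment.* There are $R=1/\eta$ sweeps. Sweep $t$ starts with kernels $\Lambda_{t,h}$ determined by earlier observations, and $\Lambda_{1,h}=0$. Put $K_{t,h}=\min\{P_{\theta,h},\Lambda_{t,h}\}$ and

$$\nu_{t,1}=\nu,\qquad\nu_{t,h+1}(s,a)=\sum_x\nu_{t,h}(x)K_{t,h}(s\mid x)\pi_{h+1}(a\mid s).\tag{7}$$

Set $\widehat g_{t,H}=0=g_{\theta,H}$. For $h=H-1,\dots,1$, apply Lemma 1 conditionally on all earlier observations, using $P_{\theta,h}$, $v_{\theta,h+1}$, $\nu_{t,h}$, $\Lambda_{t,h}$ and

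$$\widehat v(s)=\min\Big\{1,\sum_a\pi_{h+1}(a\mid s)(r_{h+1}+\widehat g_{t,h+1})(s,a)\Big\}.$$

This produces $\widehat g_{t,h}$ and $\lambda_{t,h}$. Set $\Lambda_{t+1,h}=\Lambda_{t,h}+b\lambda_{t,h}$.

*Some sweep is accurate.* Define

$$e_{t,h}=\mathbb E\,\nu_{t,h}(|\widehat g_{t,h}-g_{\theta,h}|),\qquad\Delta_{t,h}=\mathbb E\,\nu_{t,h}\big((K_{t+1,h}-K_{t,h})\mathbf 1\big).$$

Lemma 1 and (7) give $e_{t,h}\le e_{t,h+1}+\Delta_{t,h}+6\eta$.

For each $\theta$, the measure $\nu_{t,h}$ is bounded by the untruncated occupancy measure, which does not depend on $t$. Also $K_{t,h}\mathbf 1$ is nondecreasing in $t$ and at most one. Therefore $\sum_t\Delta_{t,h}\le1$. So some deterministic $t$ has $\sum_h\Delta_{t,h}\le H\eta$, and for this $t$,

$$e_{t,1}\le7H\eta\le\alpha/4.$$

By Markov's inequality, decoding $\widehat g_{t,1}$ to the nearest $g_{\theta,1}$ recovers $\theta$ with probability at least $1/2$. Let $I$ be the mutual information between $\theta$ and all observations. Fano's inequality gives $\log|\Theta|\le2I+2\log2$.

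*Little information is revealed.* Replace $K$ by $\Lambda$ in (7). This gives a measure that dominates $\nu_{t,h}$, is determined by earlier observations, and has mass at most $(Rb)^H$. Hence, given the past, the law of each labeled draw is dominated by a measure that does not depend on $\theta$ and has mass at most $1+(1+1/\eta)(Rb)^H$.

By Lemma 6, each draw contributes $O(H\ell)$ to $I$. There are at most $RHk$ draws, so $I\lesssim H^2\ell^2/\eta^3$.

*Finite information radius.* Run a single sweep, starting from $\Lambda_{1,h}=B\lambda_0$ with $\log B=(\kappa+1)/\eta$. Under $P(\cdot\mid x)$, the negative part of $\log(P/\lambda_0)$ has mean at most one, so the positive part has mean at most $\kappa+1$. By Markov's inequality, truncation at $B\lambda_0$ removes mass at most $\eta$. Thus $\Delta_{1,h}\le\eta$ and $e_{1,1}\le\alpha/4$. Each of the at most $Hk$ draws contributes $O(H(\kappa+1)/\eta)$, so $I\lesssim H^2\ell(\kappa+1)/\eta^3$.

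Every finite $\alpha$-separated set therefore has logarithmic size at most $D(\alpha)$. A largest one is an $\alpha$-cover. ∎

### B.2 Proofs of Theorem 3 and Proposition 1

**Lemma 2.** *Let $\mathcal V$ be a fixed class of $[0,1]$-valued functions, and let $\mathcal G=\{PV:P\in\mathcal P,V\in\mathcal V\}$. Suppose both have entropy at most $D$ at scale $\alpha$. Define $\mathcal E$ by (1), using a cover of $\mathcal G$. If $m\ge c(D+\log(2/\delta))/\alpha^2$, then with probability at least $1-\delta$, for all $V\in\mathcal V$ and $P\in\mathcal P$,*

$$\mathcal E(P^*,V)\le3\alpha,\qquad\|PV-P^*V\|_\rho\le\mathcal E(P,V)+12\alpha.$$

*Proof.* There are at most $e^{2D}$ sign functions $w$ in (1), and they depend only on the $x_i$. Condition on the $x_i$ and apply Lemma 5 to the functions $w(x)V(y)$. With probability at least $1-\delta/2$,

$$\Big|\frac1m\sum_iw(x_i)\big(P^*V(x_i)-V(y_i)\big)\Big|\le3\alpha\quad\text{for all }w,V.$$

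This proves the first claim.

Let $\widehat\rho$ be the empirical law of the $x_i$. Choose $g,g'\in\mathcal N$ within $\alpha$ of $PV$ and $P^*V$, and let $w=\mathrm{sign}(g-g')$. Then

$$\|PV-P^*V\|_{\widehat\rho}\le\widehat\rho\big(w(g-g')\big)+2\alpha\le\widehat\rho\big(w(PV-P^*V)\big)+4\alpha\le\mathcal E(P,V)+7\alpha.$$

The class $\{|g-g'|:g,g'\in\mathcal G\}$ has entropy at most $2D$ at scale $2\alpha$. By Lemma 5, replacing $\widehat\rho$ by $\rho$ costs at most $5\alpha$ with probability at least $1-\delta/2$. ∎

We use the value difference identity of Cai et al. (2020). Suppose $V_{H+1}=0$ and $Q_h=r_h+P_hV_{h+1}$ for some models $P_h$ and functions $V_h$. Telescoping along a trajectory of $\pi$ under $P^*$ gives

$$J_{P^*}(\pi)-\mu_0(V_1)=\sum_{h\le H}d^\pi_{P^*,h}(Q_h-V_h)+\sum_{h<H}d^\pi_{P^*,h}\big((P^*-P_h)V_{h+1}\big).\tag{8}$$

*Proof of Theorem 3.* Condition on the earlier batches and apply Theorem 2 and Lemma 2 to $\mathcal V^{\pi_t}_{h+1}$. Take a union bound over $t$ and $h$. With probability at least $1-\delta$, for all $t$ and $h<H$,

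$$P^*\in\mathcal P_t,\qquad\|(P^*-P_t)V^{\pi_t}_{P_t,h+1}\|_\rho\le15\alpha.$$

In particular, $J_{P_t}(\pi_t)\le J_{P^*}(\pi_t)+\alpha$.

Apply (8) with $\pi=\pi^\dagger$, $P_h=P_t$ and $V_h=V^{\pi_t}_{P_t,h}$, so that $\mu_0(V_1)=J_{P_t}(\pi_t)$. The second sum is at most $15HC_{\pi^\dagger}\alpha$. For the first sum, Lemma 4 gives, for every $(s,a)$ and $h$,

$$\frac1T\sum_t\big(Q^{\pi_t}_{P_t,h}(s,a)-V^{\pi_t}_{P_t,h}(s)\big)\le\sqrt{\frac{\log|\mathcal A|}{2T}}.$$

Averaging over $t$ and using $C_{\pi^\dagger}\ge1$ proves the suboptimality bound. For the sample complexity, take $\alpha=\varepsilon/(48HC)$, $T=\lceil5H^2\log|\mathcal A|/\varepsilon^2\rceil$, $\delta=\varepsilon/3$ and $n=Tm$. ∎

*Proof of Proposition 1.* We use fitted value iteration. Set $Q_H=r_H$, and let $V_h=\max_aQ_h(\cdot,a)$ at every step. For $h=H-1,\dots,1$, apply Lemma 2 to a fresh batch with $\mathcal V=\{V_{h+1}\}$ and $D=\ell(\alpha)$. Choose $P_h$ with $\mathcal E(P_h,V_{h+1})\le3\alpha$, and set $Q_h=r_h+P_hV_{h+1}$.

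The first sum in (8) is nonpositive for every policy and zero for the greedy policy. Under full coverage, the second has absolute value at most $15HC\alpha$ for every policy. So the greedy policy is $30HC\alpha$-optimal. Take $\alpha=\varepsilon/(60HC)$ and failure probability $\varepsilon/(2H)$ per batch. ∎

### B.3 Proof of Theorem 4

**A two-step task.** Fix $V:\mathcal S\to[0,1]$, a threshold $t:\mathcal X\to[0,1]$ and an action $a\ne a_0$. Define

$$r_2(s,\cdot)=\frac{V(s)}3,\qquad r_1(s,a)=\frac{2-t(s,a)}3,\qquad r_1(s,a_0)=\frac{2-PV(s,a_0)}3,\tag{9}$$

and $r_1=0$ for all other actions. By Assumption 1 these rewards do not depend on $P$. Write $\Gamma=PV-t$. At the first step, $a_0$ is worth $2/3$, the action $a$ is worth $(2+\Gamma(s,a))/3$, and every other action is worth at most $1/3$.

*Proof of (a).* An $\varepsilon$-shattered set contains no pair with action $a_0$. At least a fraction $1/|\mathcal A|$ of its points share one action $a$. Call them $(s_1,a),\dots,(s_m,a)$, and let $P_\sigma$ realize the sign pattern $\sigma$.

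Use task (9) with the function $V$ and the thresholds that witness the shattering, and with $\mu_0$ uniform on the $s_i$. If $\rho$ is uniform on $\{s_i\}\times\{a,a_0\}$, an optimal policy has coefficient $2$. If $\rho$ is uniform on $\{s_i\}\times\mathcal A$, every policy has coefficient at most $|\mathcal A|$.

Draw $\sigma$ uniformly. In both cases Lemma 6 gives $I(\sigma;\text{data})\le n\kappa$. Sample an action from the learned policy at $s_i$, and guess $\sigma_i=+1$ exactly when that action is $a$. A wrong guess corresponds to a loss of at least $\varepsilon/3$ at $s_i$. If $n\kappa\le m/8$, Lemma 6 shows that the expected suboptimality exceeds $\varepsilon/12$. ∎

*Proof of (b).* Let $q=2^k$ and $\mathcal Y=\mathbb F_q^d\times\mathbb F_q$. Identify $\tau\in\mathbb F_q^d$ with its bits $\tau_1,\dots,\tau_{dk}$, and let

$$B_\tau=\{(u,\langle\tau,u\rangle):u\in\mathbb F_q^d\}\subset\mathcal Y.$$

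The states are the contexts $1,\dots,dk$, the points of $\mathcal Y$, and two absorbing states called good and bad. The actions are $0$ and $1$. The model $P_\tau$ acts as follows.

- From context $i$, action $\tau_i$ leads to a uniform point of $\mathcal Y$. The other action leads to a uniform point of $B_\tau$.
- From $y\in\mathcal Y$, both actions lead to bad if $y\in B_\tau$, and to good otherwise.

Uniform reference distributions on $\mathcal Y$ and on $\{\text{good},\text{bad}\}$ show that $\kappa\le\log q$.

*Backup dimension.* Fix $V$, and let $\bar V$ be its mean on $\mathcal Y$. Under the uniform law on $\mathcal Y$, the sets $B_\tau$ have probability $1/q$ and are pairwise independent. So the functions $q\mathbf 1_{B_\tau}-1$ are orthogonal, with mean zero and squared norm $q-1$. Let $c_\tau$ be the inner product of this function with $V$. Bessel's inequality gives

$$\sum_\tau c_\tau^2\le(q-1)\mathrm{Var}(V)\le q/4.$$

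On contexts, $P_\tau V(i,a)=\bar V+c_\tau\mathbf 1\{a\ne\tau_i\}$. Suppose $m$ context-action pairs are $\varepsilon$-shattered. Any two of the $2^m$ witnessing functions differ by at least $2\varepsilon$ somewhere, so at most one has $|c_\tau|<\varepsilon$. Thus $2^m\le1+q/(4\varepsilon^2)$, which gives $m\le k+2\log_2(1/\varepsilon)$.

A shattered subset of $\mathcal Y\times\mathcal A$ gives distinct points $(u_j,z_j)$ shattered by the sets $B_\tau$. Choose $\tau^0$ whose set contains all of them, and $\tau^j$ whose set omits only the $j$th. Then $\langle\tau^j-\tau^0,u_l\rangle\neq0$ exactly when $l=j$. The $u_j$ are therefore linearly independent, and there are at most $d$ of them.

All models agree on the absorbing states. Hence $\dim(\varepsilon)\le d+k+2\log_2(1/\varepsilon)$.

*Hardness.* Start uniformly on the contexts, and give reward one for being in the good state at step three. Let $\rho$ be the equal mixture of the uniform laws on $\{(i,\tau_i)\}$ and on $\mathcal Y\times\{0\}$. The policy that plays $\tau_i$ and then $0$ has coefficient $2$ and value $1-1/q\ge1/2$. A wrong first action earns zero.

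Draw $\tau$ uniformly. Each transition consists of variables whose law does not depend on $\tau$, together with one bit: either $\tau_i$ or $\mathbf 1_{B_\tau}(y)$. So $I(\tau;\text{data})\le n\log2$, which is at most $dk/8$ when $n\le dk/6$. By Lemma 6 the first action is then wrong with probability greater than $1/4$. The expected suboptimality exceeds $1/8$. ∎

### B.4 Proof of Theorem 1

The implications (a)⇒(b) and (a)⇒(e) are immediate. Theorem 3 gives (d)⇒(a), and Theorem 4(a) gives (e)⇒(d) when $\kappa<\infty$. It remains to prove (b)⇒(c) and (c)⇒(a).

**Proof that (b) implies (c).** Fix $V$. For a threshold $t:\mathcal X\to[0,1]$, write $\Gamma=PV-t$. The sample sizes below do not depend on $V$ or $t$.

*Step 1: a known target distribution.* For all $C'\ge1$ and $\xi>0$, there is $n$ with the following property. For every $t$ and every distribution $\mu$ on $\mathcal X$, some rule maps $n$ transitions from any $(\widetilde\rho,P)$ to a function $\varphi:\mathcal X\to[0,1]$ with

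$$\mathbb E\,\mu(\varphi\Gamma)\ge\mu(\mathbf 1_G\Gamma_+)-\xi,\qquad G=\{x:\mu(x)\le C'\widetilde\rho(x)\}.\tag{10}$$

We treat the actions separately. For $a_0$, the function $\Gamma$ is known, and we take $\varphi=\mathbf 1\{\Gamma>0\}$. For any other action of $\mu$-probability below $\xi/(2|\mathcal A|)$, take $\varphi=0$.

For each remaining action $a$, use task (9) with $\mu_0=\mu(\cdot\mid a)$. Give the learner an equal mixture of real transitions and simulated transitions from $\mu_0\times\delta_{a_0}$. Consider the comparator that plays $a$ when $(s,a)\in G$ and $\Gamma(s,a)>0$, and plays $a_0$ otherwise. Its coefficient is at most $4|\mathcal A|C'/\xi$. Run the learner from (b) with accuracy $\xi/6$, and set $\varphi(s,a)=\widehat\pi_1(a\mid s)$. Summing over actions gives (10).

*Step 2: an unknown target distribution.* Take $N$ unlabeled draws from $\nu$ and $N$ transitions from $(\rho,P)$. Let $\widehat\nu$ and $\widehat\rho$ be the empirical laws of the two sets of inputs, and put $\mu=(\widehat\nu+\widehat\rho)/2$. Apply Step 1 with $C'\ge2C$ to $n$ of the transitions, sampled without replacement.

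Condition on all inputs. The subsample is within $n^2/N$ in total variation of an independent sample from $(\widehat\rho,P)$. Use (10) with $\widetilde\rho=\widehat\rho$, and note that $\widehat\rho(G^c)\le1/C'$. This gives

$$\mathbb E\,\widehat\nu(\varphi\Gamma)=\mathbb E\big[2\mu(\varphi\Gamma)-\widehat\rho(\varphi\Gamma)\big]\ge-\frac1{C'}-2\xi-\frac{4n^2}N.$$

Now suppose $\nu\le C\rho$. For the analysis, mark each data input $x$ with probability $\nu(x)/(C\rho(x))$. Given the marks, the $K$ marked inputs and the $N$ unlabeled draws are independent with law $\nu$.

Condition on the marks, the unmarked inputs, and the multiset of these $K+N$ points. This determines $\mu$, and the marked positions receive points of the multiset by a uniformly random injection. Coupling with sampling with replacement shows that the subsample is within $n^2/N$ of an independent sample from $(\widetilde\rho,P)$. Here $\widetilde\rho$ gives weight $1/N$ to each unmarked input and $K/(N(K+N))$ to each point of the multiset.

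If $K\ge N/(2C)$, then $\mu\le2C\widetilde\rho$, so $G=\mathcal X$. Since $0\le\Gamma_+-\varphi\Gamma\le1$ and $\widehat\nu\le2\mu$, inequality (10) yields

$$\mathbb E\,\widehat\nu(\Gamma_+-\varphi\Gamma)\le2\xi+\frac{4n^2}N+\Pr\Big(K<\frac N{2C}\Big).$$

The count $K$ is binomial with mean $N/C$. All error terms can therefore be made arbitrarily small, by choosing $C'$ and $\xi$ first and $N$ afterwards.

Let $x$ be the first unlabeled draw, and let $B$ be a random bit with mean $\varphi(x)$. The rule is symmetric in the unlabeled draws. So for any prescribed $\xi'>0$ we obtain a *selector* satisfying

$$\mathbb E[B\Gamma(x)]\ge-\xi'\ \text{ always},\qquad\mathbb E[\Gamma_+(x)-B\Gamma(x)]\le\xi'\ \text{ if }\nu\le C\rho.\tag{11}$$

The second expectation equals the mean of $|\Gamma(x)|\,\mathbf 1\{B\ne\mathbf 1\{\Gamma(x)>0\}\}$.

*Step 3: the statistic.* Fix $\omega\in(0,1)$. Using one auxiliary sample, run the selector for each constant threshold in $[0,1]$ that is a multiple of $\omega/4$. Do this for every possible value of $x$. Let $\widehat g(x)$ be the largest threshold whose bit is one, or zero if there is none.

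Put $t=(\widehat g-\omega)_+$. This random function is independent of the actual draw $x$. Run the selector with threshold $t$ on $x$ and a second auxiliary sample, and output $L=B\,t(x)$. The first part of (11) gives $\mathbb EL\le\nu(PV)+\xi'$.

Suppose $\nu\le C\rho$. There are at most $5/\omega$ constant thresholds. By (11), except with probability $20\xi'/\omega^2$, every one at distance at least $\omega/4$ from $PV(x)$ receives the correct bit. In that case

$$PV(x)-\omega/2\le\widehat g(x)\le PV(x)+\omega/4.$$

Hence $t(x)\ge PV(x)-3\omega/2$, and either $t(x)=0$ or $\Gamma(x)\ge3\omega/4$. By (11) again, the event $\{B=0,\ \Gamma(x)\ge3\omega/4\}$ has probability at most $2\xi'/\omega$. Therefore

$$\mathbb EL\ge\nu(PV)-\frac{3\omega}2-\frac{22\xi'}{\omega^2}.$$

Taking $\omega$ and then $\xi'$ small proves certifiability. ∎

**Proof that (c) implies (a).** Suppose $n(H,C,\varepsilon)=\infty$. We construct a policy whose states and actions are indistinguishable from those of the comparator, and obtain a contradiction.

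*Step 1: hard priors.* For an integer $j$, put $u_1=1$, $u_{k+1}=(1+j^2H)u_k+1$ and $n_j=ju_{j+1}$. Some task has minimax suboptimality at least $\varepsilon$ with $n_j$ samples.

The policies form a compact metrizable space under pointwise convergence, and each $J_P$ is continuous on it. A randomized learner assigns a distribution over policies to each of countably many datasets. So the learners form a compact convex set on which every expected suboptimality is affine and continuous. By Lemma 7, there is a finitely supported prior on instances $\theta=(P,\rho,\pi^\dagger)$ with $C_{\pi^\dagger}\le C$ under which every learner has Bayes suboptimality at least $\varepsilon/2$.

Fix such a task and prior for each $j$. All limits below are as $j\to\infty$.

*Step 2: a policy that imitates the comparator.* Write $d_h^\dagger=d^{\pi^\dagger}_{P,h}$. Given $\theta$, generate independent blocks $(Z_i,M_i)$. The part $Z_i$ consists of $j$ transitions. The part $M_i$ gives each transition a binary mark for each $h<H$, equal to one with probability $d_h^\dagger(x)/(C\rho(x))$. Each mark equals one with probability $1/C$, whatever $\theta$ is. Inputs that carry mark $h$ have law $d_h^\dagger$.

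We use the pinning argument (Montanari, 2008) twice. Let $(s_h,a_h)\sim d_h^\dagger$ be fresh draws, and let $f(u)$ be the sum over $h<H$ of the Shannon entropies of $a_h$ given $s_h$ and the first $u$ blocks. This function is nonincreasing and lies in $[0,H\log|\mathcal A|]$. So some $k\le j$ has

$$f(u_k)-f(u_{k+1})\le H\log|\mathcal A|/j.$$

Put $u=u_k$. The marks $M_{1:u}$ have entropy at most $ujH$. By the chain rule, some $v<j^2Hu$ satisfies

$$I(M_{1:u};Z_{u+v+1}\mid Z_{1:u+v})\le1/j.\tag{12}$$

Let $U=(M_{1:u},Z_{1:u+v})$. Since $U$ contains the first $u_k$ blocks and $u+v+1\le u_{k+1}$, we also have

$$I\big(a_h;(Z_{u+v+1},M_{u+v+1})\mid s_h,U\big)\le H\log|\mathcal A|/j.\tag{13}$$

Define a policy $\bar\pi$, as a function of $U$, by $\bar\pi_h(a\mid s)=\Pr(a_h=a\mid s_h=s,U)$ for $h<H$. Choose it arbitrarily where this is undefined, and let $\bar\pi_H$ maximize $r_H$.

*Step 3: two experiments.* In both experiments $\theta$ is drawn from the prior.

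- In experiment 0, $U$ is generated as above and the active policy is $\pi^\dagger$.
- In experiment 1, the transitions $Z_{1:u+v}$ are real, but the marks are drawn from their conditional law given these transitions alone. The active policy is $\bar\pi$.

In experiment 1, $\bar\pi$ is the output of a learner that uses at most $n_j$ samples.

Given $(\theta,U)$, generate the following independently: a set $\mathcal D_N$ of $N$ fresh transitions, a list $S_h^N$ of $N$ states, and a list $X_h^N$ of $N$ state-action pairs. The entries of the lists are independent draws from the step-$h$ law of the active policy under $P$.

Call a tuple *matched* if the total variation distance between its laws in the two experiments tends to zero. We show by induction on $h$ that $(U,\mathcal D_N,S^N_h)$ for $h\le H$, and $(U,\mathcal D_N,X^N_h)$ for $h<H$, are matched for every fixed $N$.

*Base case.* The left side of (12) is exactly the KL divergence between the two laws of $(U,Z_{u+v+1})$. By Pinsker's inequality, $(U,\mathcal D_N)$ is matched. Initial states are independent draws from $\mu_0$, so $(U,\mathcal D_N,S_1^N)$ is matched.

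*From states to actions.* Work in experiment 0, and write $X_h^N=(s^i,a^i)_{i\le N}$. From one block we can extract $\mathcal D_N$ and, from its remaining transitions, $N-1$ inputs carrying mark $h$. This succeeds on an event whose probability tends to one and which is independent of $(\theta,U,s_h,a_h)$. So (13) implies, for each $i$,

$$I\big(a^i;\mathcal D_N,(s^l,a^l)_{l\ne i}\mid s^i,U\big)\to0.$$

By the chain rule, the law of $a^{1:N}$ given $(U,\mathcal D_N,s^{1:N})$ has vanishing expected KL divergence from $\prod_i\bar\pi_h(\cdot\mid s^i)$. In experiment 1 this product is the exact conditional law. Thus if $(U,\mathcal D_N,S_h^N)$ is matched, so is $(U,\mathcal D_N,X_h^N)$.

*From actions to next states.* We show by induction on $i$ that

$$W=(U,\mathcal D_N,X_h^N,S_{h+1}^i)$$

is matched for every $N$. The case $i=0$ has just been proved. Let $y$ be one more state at step $h+1$. Choose an event $E$ for which $\Pr_0(E)-\Pr_1(E)$ equals the total variation distance between the two laws of $(W,y)$. Define $V_W(y)=\mathbf 1\{(W,y)\in E\}$.

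Let $\nu$ be the step-$h$ occupancy measure of the active policy. Given $(\theta,W)$, the event $E$ has probability $\nu(PV_W)$ in either experiment. In experiment 0 we also have $\nu\le C\rho$.

Fix $\eta>0$, and let $N'$ be the sample size in Definition 3. Compute the statistic $L$ for $V_W$ from $N'$ further transitions and $N'$ further draws from $\nu$. Tightness in experiment 0 and validity in experiment 1 give

$$\Pr\nolimits_0(E)-\Pr\nolimits_1(E)\le\mathbb E_0L-\mathbb E_1L+2\eta.$$

In both experiments, $L$ is the same randomized function of $(U,\mathcal D_{N+N'},X_h^{N+N'},S^i_{h+1})$. That tuple is matched by the induction hypothesis, so $\mathbb E_0L-\mathbb E_1L\to0$. Since $\eta$ is arbitrary, $(W,y)$ is matched. This completes both inductions.

*Conclusion.* The expected rewards at every step $h<H$ differ by $o(1)$ between the experiments. The laws of the final state also differ by $o(1)$, and $\bar\pi_H$ is greedy. Therefore

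$$\mathbb E_1J_P(\bar\pi)\ge\mathbb E_0J_P(\pi^\dagger)-o(1).$$

This contradicts the Bayes suboptimality of at least $\varepsilon/2$ from Step 1. ∎

## C Supporting lemmas

**Lemma 3** (Mendelson and Vershynin, 2003, Theorem 1). *Every class $\mathcal F$ of $[0,1]$-valued functions satisfies $\mathrm{Ent}(\mathcal F,\eta)\le c\,\mathrm{fat}_{c_0\eta}(\mathcal F)\log(2/\eta)$ for $0<\eta<1$.*

They prove the bound in $L_2$, which implies it in $L_1$.

**Lemma 4** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). *Let the loss take values in $[0,1]$ and be convex in the prediction. Over $k$ rounds with $M$ experts, exponential weights with step size $\sqrt{8\log M/k}$ has regret at most $\sqrt{(k/2)\log M}$.*

**Lemma 5.** *Let $Z_1,\dots,Z_m$ be independent. Let $\mathcal F$ be a class of $[-1,1]$-valued functions that has an empirical $L_1$ cover of radius $\beta$ and size at most $e^D$ on every sample. With probability at least $1-\delta$,*

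$$\sup_{f\in\mathcal F}\Big|\frac1m\sum_i\big(f(Z_i)-\mathbb Ef(Z_i)\big)\Big|\le2\beta+c\sqrt{\frac{D+\log(2/\delta)}m}.$$

*Proof.* By symmetrization, the expected supremum is at most twice the Rademacher average. Passing to the cover and applying Massart's finite class lemma bounds that average by $\beta+\sqrt{2(D+\log2)/m}$. McDiarmid's inequality gives the tail bound. ∎

**Lemma 6.** *(i) For any fixed distribution $\lambda$, $I(\theta;W)\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(W\mid\theta)\,\|\,\lambda)$. In particular, if all these conditional laws are bounded by one measure of mass $w$, then $I(\theta;W)\le\log w$.*

*(ii) Let $\sigma$ consist of $m$ independent uniform bits, with $I(\sigma;W)\le m/8$. Then every estimate of $\sigma$ from $W$ gets more than a quarter of the bits wrong in expectation.*

*Proof.* In (i), the right side exceeds the left by $\mathrm{KL}(\mathrm{Law}(W)\|\lambda)\ge0$. For the second claim, normalize the dominating measure.

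In (ii), let $p$ be the average error probability, and let $h_2$ be the binary entropy in nats. Subadditivity of entropy, Fano's inequality for each bit and concavity of $h_2$ give $I(\sigma;W)\ge m(\log2-h_2(p))$. If $p\le1/4$, this exceeds $0.13m>m/8$. ∎

**Lemma 7** (a special case of Sion, 1958). *Let $\mathcal K$ and $\mathcal M$ be convex subsets of topological vector spaces, with $\mathcal K$ compact. If $F:\mathcal K\times\mathcal M\to\mathbb R$ is affine and continuous in each argument, then $\min_{\mathcal K}\sup_{\mathcal M}F=\sup_{\mathcal M}\min_{\mathcal K}F$.*

In Appendix B.4, $\mathcal K$ is the set of randomized learners, and $\mathcal M$ is the set of finitely supported priors with the total variation norm.
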